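# Inference with a single treated cluster under unknown separable Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-way fixed effects model with one treated cluster. The errors are Gaussian, and their covariance is the product of a cross-sectional factor and a time factor. Both factors are unknown and unrestricted, so the treated cluster may have any variance, clusters may be correlated, and the errors need not be stationary. We give a closed-form standard error for which the ordinary normal critical value is valid in finite samples. For nonsingular covariances, the 95% interval is bounded once there are 11 control clusters and 10 pre-treatment periods. Larger critical values cover panels down to 4 controls and 3 periods. Validity extends to regression-augmented synthetic controls with weights learned on training periods. In large panels, under an effective rank condition, the interval is as short as the one that knows the variance. In a class of factor models with autoregressive errors, an adjusted version is as short as the infeasible GLS interval. We also give a sensitivity analysis for departures from separability.

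**Keywords:** Single treated cluster, difference-in-differences, synthetic control, spatial correlation, matrix normal distribution.

## 1 Introduction

When a policy is adopted by one cluster, the error of its estimated effect is dominated by a shock that is observed only once. The variance of that shock must be borrowed from elsewhere in the panel.

The survey of Alvarez, Ferman and Wüthrich (2025) sorts the available methods by where they borrow it. One group compares the treated cluster with the controls. It requires their errors to be exchangeable or to follow a specified form of heteroskedasticity (Conley and Taber, 2011; Ferman and Pinto, 2019; see also Liu and Xu, 2026). Weak spatial correlation can be accommodated as the number of controls diverges (Alvarez and Ferman, 2023). The other group compares the post-treatment period with earlier periods and requires stationarity or exchangeability over time (Andrews, 2003; Chernozhukov, Wüthrich and Zhu, 2021). Shen, Ding, Sekhon and Yu (2023) show that intervals built on one view can fail under the other.

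Our starting point is Lau and Li (2025), who build on Hagemann (2020). They find the exact worst-case size of a $t$-test with a fixed number of independent Gaussian clusters. Their assumption is that the treated standard deviation is at most $\rho$ times an order statistic of the control standard deviations. The researcher must supply $\rho$, and the conclusions in their applications depend on it. Pre-treatment data appear to contain information about $\rho$. With unknown serial correlation, however, it is not known how many independent observations those data are worth. Spatial correlation raises the same doubt about the controls.

This paper shows that neither $\rho$, nor independence, nor stationarity is needed if the errors are Gaussian with a separable covariance, $\operatorname{Cov}(U_{jt},U_{j't'})=\Sigma_{jj'}\Omega_{tt'}$. There are three results.

First, we construct a standard error such that $\hat\delta\pm1.96\,\widehat{\mathrm{se}}$ has coverage at least 95% for every $\Sigma$ and $\Omega$ (Theorem 1). The same holds after any sequence of certain regression adjustments, which include an augmented synthetic control. The proof rests on a sharp inequality for negative moments of Gaussian quadratic forms (Lemma 1).

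Second, this robustness is asymptotically free when the effective ranks of the two covariance factors diverge. If finitely many strong factors are also present, an adjusted interval is as short as the known-variance interval of any weighted difference-in-differences estimator whose weights are diffuse outside a prespecified set (Theorem 2). In factor models with autoregressive errors, it attains the GLS length (Corollary 2).

Third, if the covariance is only close to separable, the unadjusted interval remains valid after an explicit inflation (Theorem 3).

To our knowledge, no earlier procedure combines finite-sample validity and oracle length for a single treated cluster while leaving both $\Sigma$ and $\Omega$ unrestricted. Several ingredients have precedents. Abadie, Diamond and Hainmueller (2010) scale placebo effects by pre-treatment fit. Almeida, Athey, Imbens, Lestant and Olaizola (2025) estimate a variance that is the product of a unit effect and a time effect, for errors that are uncorrelated across cells. Efron (2009) and Hoff (2016) document how hard it is to separate row dependence from column dependence in one matrix; our interval never attempts this. Sources of the proof techniques are credited where they are used.

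Our results do not contain those of Lau and Li (2025), who need neither separability nor several pre-treatment periods.

Section 2 gives examples and Section 3 describes the procedure. Section 4 contains the theory, Section 5 the sensitivity analysis, and Section 6 concludes. Proofs are in the appendices.

## 2 Motivating examples

Clusters $1,\dots,m$ are controls and cluster $m+1$ is treated. Periods $1,\dots,T$ precede treatment. We observe

$$
Y_{jt}=\mu_j+\nu_t+\delta\,\mathbf 1[j=m+1,\ t=T+1]+U_{jt},\qquad j\le m+1,\quad t\le T+1, \tag{1}
$$

with unknown fixed effects $\mu_j$ and $\nu_t$. Each of the following designs has a separable covariance.

**Example 1 (Clusters of different scale).** The clusters are independent copies of one time series, multiplied by unknown scales $\sigma_j$. The Gaussian autoregressive simulations of Lau and Li (2025) have this form. Here no bound on $\sigma_{m+1}/\sigma_j$ is needed.

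**Example 2 (Spatial correlation without stationarity).** The vector $U_t$ follows $U_t=\varphi_tU_{t-1}+\omega_t\Sigma^{1/2}\xi_t$ with $U_0=0$ and independent standard normal $\xi_t$. The matrix $\Sigma$ and the scalars $\varphi_t,\omega_t$ are arbitrary. Unit roots and a volatility break at the treatment date are allowed.

**Example 3 (Factor models).** Replacing $\Sigma$ by $\Sigma+\Phi\Phi^\top$ adds factors with serial covariance $\Omega$ and arbitrary loadings $\Phi$. Replacing $\Omega$ by $\Omega+\Psi\Psi^\top$ adds arbitrary factor paths $\Psi$, such as trends, whose random loadings have covariance $\Sigma$. Interactive effects in which loadings and paths are both nonrandom are not covered.

**Example 4 (Several treated periods).** Averaging the post-treatment periods, or selecting one of them, preserves separability. Then $\delta$ is the average effect or the effect at that horizon.

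## 3 Inference procedure

### 3.1 Assumptions

**Assumption 1.** The errors in (1) are jointly normal with mean zero, and $\operatorname{Cov}(U_{jt},U_{j't'})=\Sigma_{jj'}\Omega_{tt'}$ for some positive semidefinite $\Sigma$ and $\Omega$.

Normality can come from a central limit theorem within clusters; see Corollary 1.

Let $C_k$ be a $(k-1)\times k$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1_k$. We remove the fixed effects by forming the $m\times T$ matrix

$$
X=\begin{pmatrix}-\mathbf 1_m^\top/m&1\\ C_m&0\end{pmatrix}Y\begin{pmatrix}-\mathbf 1_T^\top/T&1\\ C_T&0\end{pmatrix}^{\!\top}
\equiv\begin{pmatrix}\hat\delta&v^\top\\ u&W\end{pmatrix}. \tag{2}
$$

The corner $\hat\delta$ is the difference-in-differences estimator. The vector $u$ contrasts the controls' before-and-after changes. The vector $v$ contrasts the treated cluster's pre-treatment gaps from the control mean. The block $W$ contains the controls' pre-treatment residuals.

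For $x\ge0$, let $e_r(x)=\sum_{i_1<\dots<i_r}x_{i_1}\cdots x_{i_r}$ and

$$
\theta_r(x)\equiv\{r!\,e_r(x)\}^{1/r}.
$$

Write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, and $\|M\|$, $\|M\|_F$, $M^+$ for its operator norm, Frobenius norm and pseudoinverse. Let $P_u^\perp=I-uu^+$. For $0<s<r/2$, define

$$
M_k=\Big(\frac{k!}{(k-r)!}\Big)^{s/r}\frac{\Gamma(k/2-s)}{2^s\,\Gamma(k/2)},\qquad
\bar M=\max_{r\le k\le\max(m,T)}M_k,\qquad
D_s=\max_{x>0}x^s\,\mathbb P[\chi_1^2>x].
$$

Finally, let $z_{\alpha/2}$ be the two-sided normal critical value, $\phi$ the standard normal density, and $\kappa_\alpha=z_{\alpha/2}\,\phi(z_{\alpha/2})/\alpha$.

### 3.2 Algorithm

**Algorithm 1.** The inputs are $X$, a level $\alpha\in(0,1)$, and an integer $1\le r\le\min(m-3,\,T-2)$.

**Step 1 (Standard error).** Drop the largest singular value of $P_u^\perp W$ and compute

$$
\hat\theta=\theta_r\big(s_2^2(P_u^\perp W),\,s_3^2(P_u^\perp W),\dots\big),\qquad
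\widehat{\mathrm{se}}=\frac{\|u\|\,\|v\|}{\hat\theta^{1/2}}.
$$

Set $\widehat{\mathrm{se}}=\infty$ if $\hat\theta=0$.

**Step 2 (Critical value).**

- **Case 1.** If $r\ge2\kappa_\alpha+3$, set $s=\kappa_\alpha$ and $\mathrm{cv}=z_{\alpha/2}$.
- **Case 2.** Otherwise, set $\mathrm{cv}=(D_s\bar M^2/\alpha)^{1/(2s)}$, with $s\in(0,r/2)$ chosen to make this small.

**Step 3 (Decision).** Report $\hat\delta\pm\mathrm{cv}\cdot\widehat{\mathrm{se}}$, and reject values of $\delta$ outside this interval. ∎

Case 1 has the following requirements.

| $\alpha$ | $\kappa_\alpha$ | smallest $r$ | smallest $m$ | smallest $T$ |
|---|---|---|---|---|
| 0.10 | 1.70 | 7 | 10 | 9 |
| 0.05 | 2.29 | 8 | 11 | 10 |
| 0.01 | 3.72 | 11 | 14 | 13 |

If $\Sigma$ and $\Omega$ are nonsingular, $P_u^\perp W$ has rank $\min(m-2,T-1)>r$ almost surely, so the interval is bounded.

### 3.3 Regression adjustment and synthetic control

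Before running Algorithm 1, the researcher may transform $X$ by any fixed number of the following *adjustments*. After each one, $\hat\delta,u,v,W$ denote the blocks of the new matrix.

- **Row regression.** Choose a matrix $G$ with $m-1$ rows and form the regressors $F=G^\top(u,W)$. Replace $X$ by $X-\binom{v^\top}{W}(G^\top W)^+F$.
- **Column regression.** Apply a row regression to $X^\top$, using a matrix $H$ with $T-1$ rows, and transpose back.
- **Reweighting.** Replace $X$ by $L_1XL_2^\top$, where $L_1$ and $L_2$ are square and have first column $(1,0,\dots,0)^\top$.

The matrices used in a step may be any measurable functions of the regressors of earlier steps and of random numbers drawn independently of the data.

A row regression predicts the treated cluster from selected controls, as in Hsiao, Ching and Wan (2012). For a synthetic control, run a column regression on the contrasts within some training periods. Then compute cluster weights from those contrasts by any algorithm, and reweight. The result is an augmented synthetic control in the sense of Ben-Michael, Feller and Rothstein (2021). The regression makes the sample split exact despite the unknown dependence. We make no claim for estimated weights without it.

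### 3.4 Discussion

Separability implies $\operatorname{Var}(\hat\delta)\,\mathbb E\|W\|_F^2=\mathbb E\|u\|^2\,\mathbb E\|v\|^2$. This suggests the plug-in standard error $\|u\|\|v\|/\|W\|_F$. Its factor $\|u\|/\sqrt{m-1}$ is the denominator of the statistic of Lau and Li (2025). The remaining factor estimates the term $\sqrt{\rho^2+1/m}$ in their critical value.

The plug-in is not valid. Suppose the clusters are i.i.d., $m$ is large, and $v$ is independent of $\hat\delta$ with a covariance of rank one. The plug-in $t$-statistic is then approximately Cauchy, and a 5% test rejects about 30% of the time, however large $T$ is.

Algorithm 1 replaces $\|W\|_F^2$ by $\hat\theta$. The two are close when $W$ has many comparable singular values. When a few dominate, $\hat\theta$ is smaller. It thus makes a degrees-of-freedom correction for both dimensions at once.

## 4 Theory

### 4.1 General framework with a normal matrix

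Let $\Delta$ have a one in its top left corner and zeros elsewhere. Call a matrix *standard normal* if its entries are i.i.d. $\mathcal N(0,1)$. Under Assumption 1, the matrix (2) can be represented as

$$
X=\delta\Delta+\binom{\beta^\top}{A}Z\,(\eta,\ B^\top), \tag{3}
$$

where $Z$ is standard normal, $(\beta,A)$ depends on $\Sigma$, and $(\eta,B)$ depends on $\Omega$. Thus

$$
\hat\delta-\delta=\beta^\top Z\eta,\qquad u=AZ\eta,\qquad v=BZ^\top\beta,\qquad W=AZB^\top.
$$

These four blocks are dependent in general.

### 4.2 Valid $t$-test

The following inequality explains the choice of $r$. Let $Q_\lambda=\sum_{i=1}^n\lambda_i\xi_i^2$, with $\xi_i$ i.i.d. standard normal.

**Lemma 1.** *Let $0<s<r/2$, and let $\lambda\in\mathbb R^n_{\ge0}$ satisfy $e_r(\lambda)>0$. Then*

$$
\theta_r(\lambda)^s\,\mathbb E[Q_\lambda^{-s}]\le\max_{r\le k\le n}M_k .
$$

*Moreover, $\mathbb E[Q_\lambda^{-s}]\le\theta_r(\lambda)^{-s}$ holds for all $n$ and all such $\lambda$ if and only if $r\ge2s+3$.*

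The case $n=r$ of the first claim follows from Okamoto (1960). The proof moves two coordinates at a time, as do Hoeffding (1956), Bakirov and Székely (2006), and Lau and Li (2025).

**Theorem 1.** *Suppose Assumption 1 holds. Apply Algorithm 1 to $X$, with or without adjustments. For all $c>0$ and $s\in(0,r/2)$,*

$$
\mathbb P\big[|\hat\delta-\delta|>c\,\widehat{\mathrm{se}}\big]\le D_s\bar M^2c^{-2s}. \tag{4}
$$

*In both cases of Step 2, the interval covers $\delta$ with probability at least $1-\alpha$. In particular, if $r\ge2\kappa_\alpha+3$, then*

$$
\sup_{\Sigma,\,\Omega}\ \mathbb P\big[|\hat\delta-\delta|>z_{\alpha/2}\,\widehat{\mathrm{se}}\big]\le\alpha .
$$

**Remark 1.** By conditioning, the theorem also holds when $\Sigma$ and $\Omega$ are random and Assumption 1 holds given them. This covers heavy tails generated by random cluster and period volatilities.

**Corollary 1.** *Fix $m$ and $T$. Suppose that, as the cluster size $N$ grows, $\sqrt N\,U$ converges in distribution to a matrix satisfying Assumption 1 with nonsingular $\Sigma$ and $\Omega$. Then the unadjusted interval has limiting coverage at least $1-\alpha$ and length $O_{\mathbb P}(N^{-1/2})$.*

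### 4.3 Length of the confidence interval

For nonrandom $a$ and $b$, the estimator $\hat\delta(a,b)=(1,-a^\top)X(1,-b^\top)^\top$ is unbiased. Its standard deviation is $\sigma(a)\omega(b)$, where

$$
\sigma(a)=\|\beta-A^\top a\|,\qquad \omega(b)=\|\eta-B^\top b\|.
$$

Difference-in-differences with cluster weights $w$ and period weights $\pi$, each summing to one, corresponds to $a=C_mw$ and $b=C_T\pi$. This is the class considered by Arkhangelsky et al. (2021). At the minimizers of $\sigma$ and $\omega$, the estimator is uncorrelated with $(u,v,W)$. It is then the GLS estimator, whose standard deviation is $\mathrm{sd}_{\mathrm{GLS}}=\min_a\sigma(a)\,\min_b\omega(b)$.

Define the tail sum and the effective rank of a matrix by

$$
\tau_\ell(M)=\sum_{i>\ell}s_i^2(M),\qquad R_\ell(M)=\tau_\ell(M)/s_{\ell+1}^2(M).
$$

We consider a sequence of panels with $r$ fixed. The following condition leaves the $\ell$ largest singular values unrestricted.

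**Condition 1.** For a fixed $\ell\ge0$ and integer sequences $d$ and $q$,

$$
d\to\infty,\qquad d/\min\{R_\ell(A),R_\ell(B)\}\to0,\qquad q/d\to0 .
$$

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Let $R=\min\{R_0(A),R_0(B)\}\to\infty$. Without adjustments, $\widehat{\mathrm{se}}=\{1+O_{\mathbb P}(R^{-1/2})\}\,\mathrm{sd}(\hat\delta)$. Moreover, $\widehat{\mathrm{se}}$ is $1+O_{\mathbb P}(R^{-1})$ times the plug-in standard error.*

*(ii) Suppose Condition 1 holds, and let $G_0$ and $H_0$ be nonrandom matrices with at most $q$ columns. Apply, in order, a row regression with an independent $(m-1)\times d$ standard normal $G$, a row regression with $G_0$, and a column regression with $H_0$. Then*

$$
\widehat{\mathrm{se}}\le\{1+o_{\mathbb P}(1)\}\,\sigma(a)\,\omega(b)
$$

*for all nonrandom sequences $a=G_0g+a_1$ and $b=H_0h+b_1$ such that $\sigma(a),\omega(b)>0$ and*

$$
\|a_1\|^2\,\tau_\ell(A)=o\big(d\,\sigma(a)^2\big),\qquad \|b_1\|^2\,\tau_\ell(B)=o\big(d\,\omega(b)^2\big). \tag{5}
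$$

By part (i), $z_{\alpha/2}$ cannot be replaced by a smaller constant in Theorem 1. The procedure in part (ii) does not use $\ell$, $a$ or $b$. Its first step removes strong factors by random projection, an idea from Halko, Martinsson and Tropp (2011) and Fan and Liao (2022). The analysis also draws on the effective rank argument of Bartlett et al. (2020).

Call vectors $f_1,\dots,f_{k+1}$ of fixed dimension *regular* if they are uniformly bounded and the eigenvalues of $k^{-1}\sum_{i\le k}(1,f_i^\top)^\top(1,f_i^\top)$ are bounded away from zero.

**Corollary 2.** *Suppose Assumption 1 holds with*

$$
\Sigma=\Phi\Phi^\top+\operatorname{diag}(\sigma_j^2),\qquad \Omega=\Psi\Psi^\top+\Omega_\varphi .
$$

*Here the rows of $\Phi$ and of $\Psi$ are regular, the $\sigma_j$ are bounded away from zero and infinity, and $\Omega_\varphi$ is the covariance of a stationary AR(1) process with a fixed coefficient $|\varphi|<1$ and unit innovation variance. Use the adjustments of Theorem 2(ii) with $d\to\infty$, $d=o(\min(m,T))$, $G_0=0$, and $H_0$ equal to the last column of $C_T$. Then*

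$$
\widehat{\mathrm{se}}\le\{1+o_{\mathbb P}(1)\}\,\mathrm{sd}_{\mathrm{GLS}} .
$$

In this model, an interval that is valid for every separable Gaussian covariance is thus asymptotically no longer than the GLS interval that knows $\Sigma$ and $\Omega$.

## 5 Sensitivity analysis

Some assumption must link the treated cell to the rest of the panel, since its variance could otherwise be anything. We now relax the link given by separability, in the spirit of the relative heterogeneity bounds of Hagemann (2020) and Lau and Li (2025).

**Theorem 3.** *Let $\rho\ge1$, and apply Algorithm 1 without adjustments.*

*(i) Suppose Assumption 1 holds, except that an independent centered normal shock is added to $U_{m+1,T+1}$. Suppose this shock multiplies $\operatorname{Var}(\hat\delta)$ by at most $\rho^2$. Then the critical value $\rho\cdot\mathrm{cv}$ gives coverage at least $1-\alpha$.*

*(ii) Suppose $X$ is normal with mean $\delta\Delta$ and any covariance $V$ such that $V_0\preceq V\preceq\rho^2V_0$ for some separable $V_0$. Then the critical value*

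$$
\rho^{1+1/(2s)}\{1+\mathrm e(\rho^2-1)\}^{1/2}\cdot\mathrm{cv}
$$

*gives coverage at least $1-\alpha$, where $\mathrm e=\exp(1)$. In Case 1 with $\alpha=0.05$, this is at most $\rho^4\cdot\mathrm{cv}$.*

*In Case 1, no multiplier below $\rho$ in (i), or below $\rho^2$ in (ii), is valid for all $m$ and $T$.*

In part (i), $\rho$ measures only the change in the treated cluster's relative variance at the treatment date. Its pre-treatment level is learned from the data. Every nonsingular Gaussian covariance satisfies the condition in part (ii) for some $\rho$. We do not claim that the multiplier there is the smallest possible.

## 6 Conclusion

With Gaussian errors and a separable covariance, one panel suffices for finite-sample inference on a single treated cluster, whatever the spatial and serial correlation. Under effective rank conditions, this costs nothing to first order in large panels. The interval is conservative in small panels, and the smallest valid critical value for given $m$, $T$ and $r$ remains open.

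## Appendix A: Technical lemmas

### A.1 Proof of Lemma 1

Let $f(\lambda)=\theta_r(\lambda)^s\,\mathbb E[Q_\lambda^{-s}]$ if $e_r(\lambda)>0$, and $f(\lambda)=0$ otherwise. This function is symmetric and homogeneous of degree zero.

First, we show that $f$ is continuous on the unit simplex. Order the coordinates as $\lambda_1\ge\lambda_2\ge\cdots$. For any probability vector $(p_1,\dots,p_r)$, the weighted AM–GM inequality gives

$$
Q_\lambda^{-s}\le\prod_{i\le r}(\lambda_i\xi_i^2)^{-sp_i}.
$$

The right side is integrable when $\lambda_r>0$ and all $sp_i<1/2$. Taking $p_i=1/r$, dominated convergence shows that $f$ is finite and continuous where $e_r>0$. If $r=1$, this is the whole simplex. If $r\ge2$, move a small mass $\epsilon$ from $p_r$ to $p_1$. Since $e_r(\lambda)\le\binom nr\lambda_1\cdots\lambda_r$, we get $f(\lambda)\le\mathrm{const}\cdot(\lambda_r/\lambda_1)^{s\epsilon}$. This gives continuity where $e_r=0$. Hence $f$ attains its maximum, at a point with $e_r>0$.

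Second, we show that the positive coordinates of a maximizer are equal. Suppose, after relabeling, that $\lambda_1\ne\lambda_2$ are both positive. Then $(x,y)=(\lambda_1+\lambda_2,\lambda_1\lambda_2)$ lies in the open set $\{x>0,\ 0<4y<x^2\}$, every point of which corresponds to a positive pair. With the other coordinates fixed, $e_r$ is affine in $(x,y)$. It is therefore constant along some direction $(\dot x,\dot y)\ne0$. On the other hand,

$$
\mathbb E[Q_\lambda^{-s}]=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(1+2tx+4t^2y)^{-1/2}\prod_{i>2}(1+2t\lambda_i)^{-1/2}\,dt .
$$

This is strictly convex along $(\dot x,\dot y)$, because $2t\dot x+4t^2\dot y$ vanishes for at most one $t>0$. That contradicts maximality. A maximizer thus has $k$ equal positive coordinates, with $r\le k\le n$, and the value of $f$ there is $M_k$.

Third, let $r\ge2s+3$ and $k\ge r$. Write $\operatorname{av}[x,y]$ for the average of the logarithm over $[x,y]$. The digamma function $\psi$ is concave, so $\psi(x)\ge\int_{x-1/2}^{x+1/2}\psi=\log(x-1/2)$ for $x>1/2$. Therefore

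$$
\begin{aligned}
\frac1s\log\frac{2^s\,\Gamma(k/2)}{\Gamma(k/2-s)}
&=\frac1s\int_0^s\{\log2+\psi(k/2-t)\}\,dt\ \ge\ \operatorname{av}[k-1-2s,\,k-1]\\
&\ge\operatorname{av}[k-r+2,\,k-1]\ \ge\ \operatorname{av}[k-r+1,\,k]\ \ge\ \frac1r\sum_{i=0}^{r-1}\log(k-i).
\end{aligned}
$$

The second inequality uses monotonicity of the logarithm. The third uses concavity, since the two intervals have the same center. For the last, concavity implies that the trapezoidal rule underestimates the integral, and that the mean of the two end values is at most the mean of all $r$ values. Thus $M_k\le1$.

Finally, Stirling's formula gives $\log M_k=s(2s+3-r)/(2k)+O(k^{-2})$. If $r<2s+3$, then $M_k>1$ for large $k$. ∎

### A.2 Regression preserves separability

**Lemma 2.** *Let $X$ satisfy (3), and apply a row regression with a nonrandom $G$. Let the $k$ columns of $O$ be an orthonormal basis of the column space of $A^\top G$. Put*

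$$
\Pi=OO^\top,\qquad S=Z^\top O,\qquad K=I-B^\top(S^\top B^\top)^+S^\top .
$$

*If $\operatorname{rank}B<k$, the new $W$ is zero almost surely. Otherwise, given $S$ or given the regressors $F$, the new matrix has the law (3), with the same $\delta$ and with*

$$
(\beta,A^\top)\ \text{ replaced by }\ (I-\Pi)(\beta,A^\top),\qquad (\eta,B^\top)\ \text{ replaced by }\ K(\eta,B^\top).
$$

*Proof.* If $k=0$, nothing changes. Otherwise write $G^\top A=JO^\top$ with $J$ of full column rank. Then $F=JS^\top(\eta,B^\top)$ and $G^\top W=JS^\top B^\top$.

If $\operatorname{rank}B<k$, then $G^\top W$ has the same row space as $B^\top$ almost surely. The regression therefore fits $W=AZB^\top$ exactly.

If $\operatorname{rank}B\ge k$, then $S^\top B^\top$ has full row rank almost surely, so $(G^\top W)^+F=(S^\top B^\top)^+S^\top(\eta,B^\top)$. The new matrix is

$$
\delta\Delta+\binom{\beta^\top}{A}ZK(\eta,B^\top).
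$$

Since $O^\top ZK=S^\top K=0$, we may replace $Z$ here by $(I-\Pi)Z$. This matrix is independent of $S$, and hence of $F$. Lastly, $K(\eta,B^\top)=(\eta,B^\top)-B^\top(G^\top W)^+F$ is a function of $F$. ∎

### A.3 Random projections

**Lemma 3.** *Fix $\ell\ge0$, and consider a sequence of nonrandom matrices $M$ and vectors $\epsilon$. Let $S$ be standard normal with $d\ge1$ columns. Suppose that $d/R_\ell(M)\to0$, and that either $\ell=0$ or $d\to\infty$. Let $P$ be the orthogonal projection onto the column space of $MS$, and put $K=I-M^\top(S^\top M^\top)^+S^\top$ and $\tau=\tau_\ell(M)$. Then $KM^\top=M^\top(I-P)$, and*

*(a) $\|(I-P)M\|^2=O_{\mathbb P}(\tau/d)$ and $\|(I-P)M\|_F^2\ge\{1-o(1)\}\tau$;*

*(b) $\|K\epsilon\|\le\{1+o_{\mathbb P}(1)\}\|\epsilon\|$.*

*Proof.* The identity holds because $(S^\top M^\top)^+S^\top M^\top=P$. Put $R=R_\ell(M)$. Let $V_1$ contain the top $\ell$ right singular vectors of $M$, and let $L$ be the diagonal matrix of the corresponding squared singular values. Put $M_2=M(I-V_1V_1^\top)$ and $S_1=V_1^\top S$. Then $\|M_2\|_F^2=\tau$, $\|M_2\|^2=\tau/R$, and $S_1$ is independent of $(I-V_1V_1^\top)S$. Terms involving $S_1$ are absent when $\ell=0$.

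(a) The matrix $MSS_1^+V_1^\top=M-M_2+M_2SS_1^+V_1^\top$ is annihilated by $I-P$. Hence

$$
\|(I-P)M\|\le\|M_2\|+\|M_2SS_1^+\|_F .
$$

Given $S_1$, the square of the last term has mean $\tau\operatorname{tr}\{(S_1S_1^\top)^{-1}\}=O_{\mathbb P}(\tau/d)$. This proves the first claim. Since $P$ has rank at most $d$, we also have $\|(I-P)M\|_F^2\ge\tau_d(M)\ge\tau(1-d/R)$.

(b) We may take $\|\epsilon\|=1$. Let $N=S^\top M_2^\top M_2S$. For a unit vector $x$, the form $x^\top Nx$ is a weighted sum of independent $\chi_1^2$ variables, with weights summing to $\tau$ and bounded by $\tau/R$. Bernstein's inequality gives $\mathbb P[|x^\top Nx-\tau|>\tau/4]\le2\exp(-c_0R)$ for an absolute $c_0>0$.

The unit sphere has a $1/4$-net with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Chapters 2 and 4). So, with probability tending to one,

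$$
(\tau/2)I\preceq N\preceq(3\tau/2)I .
$$

We work on this event. Write $K\epsilon=\epsilon-M^\top w$, where $w=MS(S_1^\top LS_1+N)^{-1}S^\top\epsilon$. Then $\|w\|^2\le2\|S^\top\epsilon\|^2/\tau=O_{\mathbb P}(d/\tau)$. With $\epsilon_2=(I-V_1V_1^\top)\epsilon$,

$$
\|(I-V_1V_1^\top)K\epsilon\|=\|\epsilon_2-M_2^\top w\|\le\|\epsilon_2\|+O_{\mathbb P}\big(\sqrt{d/R}\big). \tag{6}
$$

This settles the case $\ell=0$. Otherwise let $\Lambda=S_1N^{-1}S_1^\top$. The identity

$$
LS_1(S_1^\top LS_1+N)^{-1}=(L^{-1}+\Lambda)^{-1}S_1N^{-1}
$$

gives

$$
V_1^\top K\epsilon=(L^{-1}+\Lambda)^{-1}L^{-1}V_1^\top\epsilon-(L^{-1}+\Lambda)^{-1}S_1N^{-1}S^\top\epsilon_2 . \tag{7}
$$

Put $t=\operatorname{tr}N^{-1}\ge2d/(3\tau)$, and condition on $(I-V_1V_1^\top)S$. The entries of $\Lambda-tI$ have mean zero and variance at most $8d/\tau^2$. Hence $\|\Lambda/t-I\|=O_{\mathbb P}(d^{-1/2})$. Also $\|S_1N^{-1}S^\top\epsilon_2\|=O_{\mathbb P}(\sqrt d/\tau)$, so the second term of (7) is $O_{\mathbb P}(d^{-1/2})$. For the first term,

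$$
(L^{-1}+\Lambda)^{-1}L^{-1}=\big[I+(L^{-1}+tI)^{-1}(\Lambda-tI)\big]^{-1}(I+tL)^{-1},
$$

which has norm at most $1+o_{\mathbb P}(1)$. Thus $\|V_1^\top K\epsilon\|\le\|V_1^\top\epsilon\|+o_{\mathbb P}(1)$. Combining this with (6) proves (b). ∎

## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 1

We first prove (4) for any matrix of the form (3). If $\beta=0$ or $\eta=0$, then $\hat\delta=\delta$ and there is nothing to show. The event in (4) is unchanged when $\beta$ and $\eta$ are rescaled. By rotational invariance, we may take both to be the first coordinate vector. Partition

$$
Z=\begin{pmatrix}\zeta&y^\top\\ x&Z_0\end{pmatrix},\qquad A=(a_0,A_1),\qquad B=(b_0,B_1).
$$

With $W_0=A_1Z_0B_1^\top$, the four blocks are

$$
\hat\delta-\delta=\zeta,\quad u=\zeta a_0+A_1x,\quad v=\zeta b_0+B_1y,\quad W=ub_0^\top+a_0(B_1y)^\top+W_0 .
$$

*Step 1: removing the dependence between the blocks.* The matrices $P_u^\perp W$ and $P_u^\perp W_0$ differ by a matrix of rank at most one. By Weyl's inequality,

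$$
s_{i+1}(P_u^\perp W)\le s_i(P_u^\perp W_0)\le s_i(W_0).
$$

Since $\theta_r$ is nondecreasing in each coordinate, $\hat\theta\le\Theta\equiv\theta_r(s_1^2(W_0),s_2^2(W_0),\dots)$. The variable $\Theta$ depends only on $Z_0$.

Anderson's (1955) inequality states that shifting a centered normal vector cannot increase its probability of lying in a symmetric convex set. Given $(\zeta,Z_0)$, the norms $\|u\|$ and $\|v\|$ are independent. By this inequality, they are stochastically at least as large as $\|A_1x\|$ and $\|B_1y\|$. Hence

$$
\mathbb P\big[|\hat\delta-\delta|>c\,\widehat{\mathrm{se}}\big]\le\mathbb P\big[\zeta^2\Theta>c^2Q_\lambda Q_\gamma\big], \tag{8}
$$

where $\lambda$ and $\gamma$ list the nonzero squared singular values of $A_1$ and $B_1$. The four variables on the right are independent. If $\lambda$ or $\gamma$ has fewer than $r$ entries, then $\Theta=0$ and the right side vanishes. Assume from now on that both have at least $r$.

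*Step 2: the moments of $\Theta$.* Write $Z_0$ in the singular bases of $A_1$ and $B_1$. By the Cauchy–Binet formula,

$$
\Theta^r=r!\sum_{|I|=|J|=r}\ \prod_{i\in I}\lambda_i\prod_{j\in J}\gamma_j\ \det\big((Z_0)_{IJ}\big)^2 . \tag{9}
$$

Each squared determinant has mean $r!$, so $\mathbb E\Theta^r=\theta_r(\lambda)^r\theta_r(\gamma)^r$. By Jensen's inequality, $\mathbb E\Theta^s\le\theta_r(\lambda)^s\theta_r(\gamma)^s$.

*Step 3: the tail bound.* We have $\mathbb P[\zeta^2>t]\le D_st^{-s}$ for all $t>0$. The right side of (8) is therefore at most

$$
D_sc^{-2s}\,\mathbb E\Theta^s\ \mathbb EQ_\lambda^{-s}\ \mathbb EQ_\gamma^{-s}
\le D_sc^{-2s}\big\{\theta_r(\lambda)^s\,\mathbb EQ_\lambda^{-s}\big\}\big\{\theta_r(\gamma)^s\,\mathbb EQ_\gamma^{-s}\big\}.
$$

By Lemma 1, this is at most $D_s\bar M^2c^{-2s}$.

*Step 4: adjustments.* Condition on the random numbers and on the regressors used so far. We claim that the current matrix either has a law of the form (3) or has $W=0$. Reweighting preserves the form (3), because $L_1\Delta L_2^\top=\Delta$. Lemma 2 and its transpose handle the regressions. Every adjustment preserves $W=0$. The claim follows by induction. If $W=0$, then $\widehat{\mathrm{se}}=\infty$. So (4) holds conditionally in either case, and hence unconditionally.

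*Step 5: critical values.* Case 2 is immediate from (4). For Case 1, note that $\log\chi_1^2$ has a log-concave density. Thus $\log(x^s\,\mathbb P[\chi_1^2>x])$ is concave in $\log x$. When $s=\kappa_\alpha$, its derivative vanishes at $x=z_{\alpha/2}^2$. Therefore $D_s=\alpha z_{\alpha/2}^{2s}$. Lemma 1 gives $\bar M\le1$, so the bound (4) at $c=z_{\alpha/2}$ is at most $\alpha$. ∎

### B.2 Proof of Corollary 1

The ratio $(\hat\delta-\delta)/\widehat{\mathrm{se}}$ is a scale-invariant function of $U$. It is continuous wherever $u$, $v$ and $\hat\theta$ are nonzero, which holds almost surely under the limit law. Its limit distribution has no atoms, because the corner has a density given the other blocks. The continuous mapping theorem and Theorem 1 give the coverage. For the same reason, $\sqrt N\,\widehat{\mathrm{se}}$ converges in distribution to a finite variable. ∎

### B.3 Proof of Theorem 2

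(i) Rescaling $A$ and $B$ does not change $\widehat{\mathrm{se}}$, so let $\|A\|_F=\|B\|_F=1$. Then $\|A\|^2,\|B\|^2\le1/R$. By Chebyshev's inequality,

$$
\|u\|^2=\|\eta\|^2\{1+O_{\mathbb P}(R^{-1/2})\},\quad \|v\|^2=\|\beta\|^2\{1+O_{\mathbb P}(R^{-1/2})\},\quad \|W\|_F^2=1+O_{\mathbb P}(R^{-1}).
$$

We also have $\mathbb E\|AZB^\top\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ (Halko et al., 2011, Proposition 10.1). Hence $\|W\|^2=O_{\mathbb P}(R^{-1})$.

The quantity $r!\,e_r(x)$ is a sum over ordered $r$-tuples of distinct indices. Summing over one index at a time gives $\sum_ix_i-(r-1)\max_ix_i\le\theta_r(x)\le\sum_ix_i$. Projecting off $u$ and dropping a singular value each remove at most $\|W\|^2$ from the sum. Therefore

$$
\|W\|_F^2-(r+1)\|W\|^2\le\hat\theta\le\|W\|_F^2,
$$

and both claims follow.

(ii) We apply Lemma 2 three times, each time conditionally on the earlier steps. Lemma 3 and part (i) can be used conditionally when their hypotheses hold in probability, by passing to almost surely convergent subsequences. Let $\Pi_i$ and $K_i$ be the matrices of Lemma 2 at step $i$. The roles of the two sides are exchanged at step 3. The final vectors in (3) are

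$$
\beta_3=K_3(I-\Pi_2)(I-\Pi_1)\beta,\qquad \eta_3=(I-\Pi_3)K_2K_1\eta .
$$

At step 1, $\Pi_1$ has rank $d$ almost surely. Apply Lemma 3(a) with $(M,S)=(A^\top,G)$ and with $(M,S)=(B,Z^\top O)$. This gives

$$
\|(I-\Pi_1)A^\top\|^2=O_{\mathbb P}\big(\tau_\ell(A)/d\big),\qquad \|K_1B^\top\|^2=O_{\mathbb P}\big(\tau_\ell(B)/d\big). \tag{10}
$$

It also shows that both new matrices satisfy $d/R_0=O_{\mathbb P}(1)$.

Steps 2 and 3 multiply each of these matrices, on one side, by an orthogonal projection of corank at most $q$. Such a projection does not raise the operator norm, and it lowers the squared Frobenius norm by at most $q$ times the squared operator norm. It thus lowers $R_0$ by at most $q$. Consequently, $R_0/(q+1)\to\infty$ in probability for both matrices after every step. In particular, the rank condition of Lemma 2 holds with probability tending to one, and Lemma 3(b) with $\ell=0$ applies to $K_2$ and $K_3$.

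The projection $I-\Pi_2$ annihilates $(I-\Pi_1)A^\top G_0$. Hence

$$
\|\beta_3\|\le\{1+o_{\mathbb P}(1)\}\,\|(I-\Pi_1)(\beta-A^\top G_0g)\|
\le\{1+o_{\mathbb P}(1)\}\big\{\sigma(a)+\|(I-\Pi_1)A^\top\|\,\|a_1\|\big\}.
$$

Likewise, $I-\Pi_3$ annihilates $K_2K_1B^\top H_0$, so

$$
\|\eta_3\|\le\|K_2K_1(\eta-B^\top H_0h)\|
\le\{1+o_{\mathbb P}(1)\}\big\{\|K_1(\eta-B^\top b)\|+\|K_1B^\top\|\,\|b_1\|\big\}.
$$

By Lemma 3(b), $\|K_1(\eta-B^\top b)\|\le\{1+o_{\mathbb P}(1)\}\omega(b)$. Together with (5) and (10), this yields $\|\beta_3\|\|\eta_3\|\le\{1+o_{\mathbb P}(1)\}\sigma(a)\omega(b)$. Finally, the proof of part (i) applies to any matrix of the form (3), and gives $\widehat{\mathrm{se}}=\{1+o_{\mathbb P}(1)\}\|\beta_3\|\|\eta_3\|$. ∎

### B.4 Proof of Corollary 2

Let $\ell$ bound the numbers of columns of $\Phi$ and $\Psi$. Each of $AA^\top$ and $BB^\top$ is a positive semidefinite matrix of rank at most $\ell$ plus a matrix with eigenvalues bounded away from zero and infinity. So $\tau_\ell(A)$ and $R_\ell(A)$ are of order $m$, while $\tau_\ell(B)$ and $R_\ell(B)$ are of order $T$. Condition 1 holds with $q=1$.

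Write $\Phi_j$ and $\Psi_t$ for the rows of $\Phi$ and $\Psi$. By regularity, the minimum-norm solutions of

$$
\sum_{j\le m}w_j(1,\Phi_j)=(1,\Phi_{m+1}),\qquad \sum_{t\le T}p_t(1,\Psi_t)=(1,\Psi_{T+1})-\varphi(1,\Psi_T)
$$

satisfy $\|w\|^2=O(1/m)$ and $\|p\|^2=O(1/T)$. Take $a=a_1=C_mw$, $b_1=C_Tp$ and $b=\varphi H_0+b_1$. The corresponding weights sum to one and cancel the factors. Hence $\sigma(a)^2=\sigma_{m+1}^2+O(1/m)$ and $\omega(b)^2=1+O(1/T)$, and (5) holds.

No weights can remove the treated cluster's own shock or the last innovation, so $\mathrm{sd}_{\mathrm{GLS}}\ge\sigma_{m+1}$. The result follows from Theorem 2(ii). ∎

### B.5 Proof of Theorem 3

In both cases of Step 2, $D_s\bar M^2\,\mathrm{cv}^{-2s}\le\alpha$. We modify the proof in Section B.1.

(i) Condition also on the added shock in Step 1. Then (8) holds with $\zeta$ replaced by a centered normal variable of variance at most $\rho^2$, still independent of the other three variables. The bound (4) is multiplied by $\rho^{2s}$.

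(ii) Write $V_0=EE^\top$, where $E$ is the Kronecker product corresponding to (3). Then $V=E\{I+E^+(V-V_0)E^{+\top}\}E^\top$. So (3) holds with a centered normal $Z$ whose covariance lies between $I$ and $\rho^2I$. Rotations preserve these bounds.

Given $(\zeta,Z_0)$, the pair $(x,y)$ is normal with covariance at least $I$. It is thus a standard normal vector plus an independent shift. Hence (8) still holds, with $Q_\lambda$ and $Q_\gamma$ independent of each other and of $(\zeta,Z_0)$. Now, however, $\zeta$ and $Z_0$ may be dependent.

Let $V_*$ be the covariance of $(\zeta,Z_0)$, and put $N=\rho^2I-V_*\succeq0$. Let $w$ be the first column of $N$ divided by $N_{11}^{1/2}$, with $w=0$ if $N_{11}=0$. The matrix $N-ww^\top$ is positive semidefinite, and its first row and column vanish. Under the covariance $V_*+ww^\top$, therefore, $\zeta\sim\mathcal N(0,\rho^2)$ is independent of $Z_0$, whose covariance still lies between $I$ and $\rho^2I$. The ratio of the original density to this one is at most

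$$
(1+w^\top V_*^{-1}w)^{1/2}\le(1+\|N\|)^{1/2}\le\rho .
$$

We may thus pass to the new law at the cost of a factor $\rho$.

It remains to bound the determinants in (9). Put $\epsilon=\rho^2-1$. Each $r\times r$ submatrix has the law of $Z_1+\sqrt\epsilon\,Z_2$, where $Z_1$ is standard normal and $Z_2$ is independent, centered normal, with covariance at most $I$. By the AM–GM inequality, a $j\times j$ minor of $Z_2$ has second moment at most

$$
\mathbb E\big[(\chi^2_{j^2}/j)^j\big]=\prod_{i=0}^{j-1}\frac{j^2+2i}{j}\le(j+1)^j\le\mathrm e^j\,j!\,.
$$

Distinct minors of $Z_1$ are orthogonal in $L^2$, and one of size $r-j$ has second moment $(r-j)!$. Expanding the determinant in complementary minors gives

$$
\mathbb E\det(Z_1+\sqrt\epsilon\,Z_2)^2\le\sum_{j=0}^r\binom rj^2(r-j)!\,j!\,(\mathrm e\epsilon)^j=r!\,(1+\mathrm e\epsilon)^r .
$$

Steps 2 and 3 now give (4) multiplied by $\rho^{1+2s}(1+\mathrm e\epsilon)^s$, which the stated critical value cancels. Since $1+\mathrm e\epsilon\le\rho^{2\mathrm e}$ and $1+\mathrm e+1/(2\kappa_{0.05})<4$, the multiplier is at most $\rho^4$ at the 5% level.

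For the lower bounds, start from a standard normal $X-\delta\Delta$ and let $m,T\to\infty$. By Theorem 2(i), $\widehat{\mathrm{se}}\to1$ in probability. For (i), raise the variance of the corner to $\rho^2$, so that the $t$-statistic converges to $\mathcal N(0,\rho^2)$. For (ii), also multiply $W$ by $\rho$, so that it converges to $\mathcal N(0,\rho^4)$. ∎

## References

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105.

Almeida, A., S. Athey, G. Imbens, E. Lestant and A. Olaizola (2025). Estimating variances for causal panel data estimators. arXiv:2510.11841.

Alvarez, L. and B. Ferman (2023). Inference in difference-in-differences with few treated units and spatial correlation. arXiv:2006.16997.

Alvarez, L., B. Ferman and K. Wüthrich (2025). Inference with few treated units. arXiv:2504.19841.

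Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6.

Andrews, D. W. K. (2003). End-of-sample instability tests. *Econometrica* 71.

Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Bakirov, N. K. and G. J. Székely (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139.

Bartlett, P., P. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* 117.

Ben-Michael, E., A. Feller and J. Rothstein (2021). The augmented synthetic control method. *Journal of the American Statistical Association* 116.

Chernozhukov, V., K. Wüthrich and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *Journal of the American Statistical Association* 116.

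Conley, T. and C. Taber (2011). Inference with "difference in differences" with a small number of policy changes. *Review of Economics and Statistics* 93.

Efron, B. (2009). Are a set of microarrays independent of each other? *Annals of Applied Statistics* 3.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association* 117.

Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Review of Economics and Statistics* 101.

Hagemann, A. (2020). Inference with a single treated cluster. arXiv:2010.04076.

Halko, N., P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27.

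Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. *Journal of Multivariate Analysis* 152.

Hsiao, C., H. S. Ching and S. K. Wan (2012). A panel data approach for program evaluation. *Journal of Applied Econometrics* 27.

Lau, C. P. and X. Li (2025). Cluster-robust inference with a single treated cluster using the t-test. arXiv:2511.05710.

Liu, Z. and Y. Xu (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

Okamoto, M. (1960). An inequality for the weighted sum of χ² variates. *Bulletin of Mathematical Statistics* 9.

Shen, D., P. Ding, J. Sekhon and B. Yu (2023). Same root different leaves: Time series and cross-sectional methods in panel data. *Econometrica* 91.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
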